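# The Price of Charge Sustaining Operation on a Repeated Mission for Series Hybrid Electric Vehicles with Engine Start-Stop System

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much fuel a series hybrid electric vehicle can lose by being charge sustaining (CS) on every trip, when one known mission is driven repeatedly and charge could be carried between trips. The model has one battery state with hard limits and a fixed fuel penalty per engine start. The sustained charge level is freely chosen. There are two main results. a) On any mission, CS operation loses at most one start penalty per trip. More precisely, balancing the charge over $n$ trips saves at most $n-1$ penalties in total, and this bound is attained for every $n$. b) Deciding whether the loss is exactly zero is PSPACE-hard, even for one fixed vehicle and piecewise constant loads with four levels, whose durations are given in binary. The shortest pattern of trips that beats CS operation can be arbitrarily long, and on some missions no periodic pattern is optimal. A counterexample also shows that an earlier justification of CS operation, based on equivalent fuel consumption, does not hold in general.

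## Abbreviations

| | |
|---|---|
| CS | Charge Sustaining |
| DP | Dynamic Programming |
| EFC | Equivalent Fuel Consumption |
| EM | Energy Management |
| HEV | Hybrid Electric Vehicle |
| SOC | State of Charge |
| SSS | Start-Stop System |

## I. Introduction

Hybrid electric vehicles (HEVs) without a charging plug must eventually return to the battery all the charge that they draw from it. Energy management (EM) studies usually impose a stronger requirement, charge sustaining (CS) operation, in which the state of charge (SOC) returns to its initial value after every mission. This is the usual boundary condition for dynamic programming (DP) and minimum principle benchmarks [2]. Methods that account for the fuel spent by an engine start-stop system (SSS) also work on a single mission [1], [3], [4].

Chen, Pan and Evangelou [1] ask whether this requirement is itself optimal for a series HEV with a start penalty. They argue that CS operation is necessary for minimizing the equivalent fuel consumption (EFC) of [3], which converts leftover charge into fuel through fitted factors. The real value of leftover charge, however, is the fuel that it saves on later trips. This suggests a question that involves no conversion factors. *If the same mission is driven every day, is it optimal to sustain the charge on each trip, and if not, how much is lost?*

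Related questions have been studied in other settings. In Aubry–Mather theory, exchanging the tails of two crossing trajectories shows that multiplying the period brings no gain [5], [6]. That classical device is borrowed here, although its conclusion fails once switching has a cost. For a time-invariant vehicle with an on/off motor, optimal periodic controls have two switches per period [7]. In microgrid control, an optimum with the period of the load is used as a reference trajectory [8]. Long-run optimization is known to be PSPACE-hard for several periodic problems whose input includes a network or a system of constraints [9], [10]. Automata with a bounded energy level are studied in [11], and Fearnley and Jurdziński [12] prove that reachability with one bounded counter is PSPACE-complete. Their theorem is used below, as is the idea from that literature of using bounds as tests. In the vehicle problem the plant is fixed, the controls are continuous, and only the load can be chosen. No earlier bound on the loss from CS operation, and no complexity result for its optimality, appears to be available for this problem.

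The contributions are as follows.

a) With a freely chosen charge level, CS operation is proved to lose at most one start penalty per trip. The bound does not depend on the mission length or on the number of starts, and it is sharp.

b) When the SOC limits are sufficiently wide, two mission plans and one SOC threshold give optimal long-run operation. This operation can be aperiodic.

c) When the limits are active, the vehicle of [1] can simulate any graph defined by translations of integer intervals. Consequently, deciding whether CS operation is exactly optimal is PSPACE-hard.

d) The necessity claim of [1, Sec. III-D] is shown to fail for the vehicle of that paper.

Section II formulates the problem. Section III contains the main analysis, Section IV gives explicit examples, and Section V concludes.

## II. Modeling of the Vehicle and Formulation of the Repeated-Mission Problem

### 1) Powertrain

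The model is that of [1], written in energy units. A *mission* is a bounded, piecewise continuous load $P(t)$, $0\le t\le T$, at the DC-link. The battery has capacity $Q_{\max}$, constant open circuit voltage $V_{oc}$, resistance $R_b$ and current $i_b$. Put $e=Q_{\max}V_{oc}(\mathrm{SOC}-\mathrm{SOC}_{\min})$ and $z=V_{oc}i_b$. Then

$$\dot e=-z,\qquad 0\le e\le E. \tag{1}$$

With converter efficiency $\eta$ and $r=R_b/V_{oc}^2$, the battery branch delivers the power

$$h(z)=\eta^{\operatorname{sign}z}(z-rz^2),\qquad z_{\min}\le z\le z_{\max}. \tag{2}$$

The function $h$ is increasing and concave on this range. The engine state $s\in\{0,1\}$ and the engine branch power $P_{PS}$ satisfy

$$P=P_{PS}+h(z),\qquad 0\le P_{PS}\le sP_{PS_{\max}}. \tag{3}$$

The engine is off between missions. If it runs on $N$ separate intervals during a mission, the fuel used is

$$F=\int_0^T\big[q_{f0}s+\alpha(P-h(z))\big]dt+m_pN, \tag{4}$$

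where $m_p\ge0$ is the start penalty. The *reference vehicle* has the parameters of [1], listed in Table I. Throughout, the units are kW, kJ, s and g.

**Table I. Reference vehicle**

| Symbol | Value |
|---|---|
| $q_{f0}$, $\alpha$ | 0.12 g/s, 0.059 g/kJ |
| $\eta$, $r$ | 0.96, $0.2056/90$ kW$^{-1}$ |
| $h(z_{\min})$, $h(z_{\max})$, $P_{PS_{\max}}$ | −15, 30, 70 kW |
| $E$ | 1620 kJ (SOC 0.65 is $e=810$) |
| $m_p$, unless stated otherwise | 0.096 g |

### 2) Repeated missions

A *plan* consists of an initial level $e(0)$, a function $s$ with finitely many switches, and a measurable $z$, satisfying (1)–(3). Its net discharge is $\delta=e(0)-e(T)$. An *operation* is a sequence of plans, each starting at the level where the previous one ends. An *$n$-cycle* is an operation of $n$ plans that returns to its initial level. It is assumed that some cycle exists. Define

$$J_n=\inf\{\text{total fuel of an }n\text{-cycle}\},\qquad J_\infty=\inf_{n\ge1}\frac{J_n}{n}. \tag{5}$$

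Thus $J_1$ is the CS optimum, and $J_1-J_\infty$ is the *price of CS operation*.

The initial level in (5) is free. Plans can be shifted in $e$, so $J_1$ equals the benchmark of [1], which starts at SOC 0.65, whenever an optimal CS plan stays within 0.15 of its initial SOC.

**Lemma 1.** *Let $m_p>0$. Every sequence of plans with bounded fuel has a subsequence whose trajectories $e$ converge uniformly to that of a plan. The fuel of this plan is at most the lower limit of the fuels along the subsequence. The same holds if the limits on $e$ are dropped and $e(0)$ is fixed.*

*Proof.* The numbers $N$ are bounded. Pass to a subsequence along which $e(0)$ and the switching times converge and $z$ converges weakly in $L^2$. Then $e$ converges uniformly. On any closed interval that avoids the limiting switching times, $s$ is eventually a fixed constant. There, (2) and (3) confine $z(t)$ to a closed interval, and such a constraint is preserved by weak limits. The integrand in (4) is convex in $z$, and $N$ cannot increase in the limit. ∎

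## III. Fundamental Analysis of Charge Sustaining Operation

The price is first bounded for an arbitrary mission. The question of when it vanishes is then examined, first with inactive and then with active SOC limits.

### A. Analysis for an arbitrary mission

A *block* is an operation of $n$ plans, with $n$ fixed.

**Lemma 2.** *Let block $A$ lead from level $x$ to $y$, and block $B$ from $y$ to $x'$. If $(y-x)(x'-y)\le0$, there are a block from $y$ to $y$ and a block from $x$ to $x'$ whose total fuel exceeds that of $A$ and $B$ by at most $m_p$.*

*Proof.* Place both blocks on the same time axis. The continuous function $e_B-e_A$ begins at $y-x$ and ends at $x'-y$, so it vanishes at some time $\tau$. Following $B$ until $\tau$ and $A$ afterwards leads from $y$ to $y$. Following $A$ and then $B$ leads from $x$ to $x'$. Both new blocks satisfy (1)–(3), and the sum of the integrals in (4) is unchanged.

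Fix a mission containing $\tau$. Let $a^-,a^+$ and $b^-,b^+$ be the engine states of $A$ and $B$ just before and after $\tau$, taken as zero outside that mission. The total number of starts changes by

$$b^+(1-a^-)+a^+(1-b^-)-a^+(1-a^-)-b^+(1-b^-)=(a^+-b^+)(a^--b^-),$$

which is at most one. ∎

**Theorem 1.** *For every mission that admits a cycle, every $m_p\ge0$ and every $n\ge1$,*

$$nJ_1-(n-1)m_p\le J_n\le nJ_1<\infty, \tag{6}$$

$$nJ_\infty\le J_n\le nJ_\infty+m_p. \tag{7}$$

*In particular, $0\le J_1-J_\infty\le m_p$. If $m_p>0$, then $J_\infty$ is also the infimum, over all infinite operations, of the lower limit of the mean fuel per mission.*

*Proof.* Cut a $kn$-cycle, $k\ge2$, into $k$ blocks. Their net discharges sum to zero, so some two adjacent ones have a nonpositive product. Lemma 2 then splits the cycle into an $n$-cycle and a $(k-1)n$-cycle. Induction gives the left inequality in

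$$kJ_n-(k-1)m_p\le J_{kn}\le nJ_k, \tag{8}$$

and repeating a $k$-cycle gives the right one. The cases $n=1$ and $k=1$ give (6), including finiteness. Also, (8) gives $J_n-m_p\le nJ_k/k$ for every $k$, which proves (7).

Now let $m_p>0$, and fix $n$ and $\gamma>0$. By Lemma 1 there is $\delta_0>0$ such that every block whose level changes by at most $\delta_0$ uses at least $J_n-\gamma$. Otherwise a limit of such blocks would be an $n$-cycle with fuel below $J_n$.

Take the first $k$ blocks of an infinite operation. Apply Lemma 2 to adjacent blocks for as long as possible, setting aside one $n$-cycle each time. The end levels of the remaining blocks form a monotone sequence. Hence at most $E/\delta_0$ of these blocks change the level by more than $\delta_0$. Since fuel is nonnegative, the original $k$ blocks use at least

$$k(J_n-m_p-\gamma)-(E/\delta_0)J_n.$$

The lower limit of the mean fuel per mission is therefore at least $J_\infty-(m_p+\gamma)/n$, and $n$ is arbitrary. Conversely, repeated cycles approach $J_\infty$. ∎

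With a lossless SSS, CS operation is thus always optimal. Section IV-A shows that the terms involving $m_p$ in (6) and (7) cannot be reduced.

The proof of (6) and (7) uses neither convexity nor the form of $h$. It needs only a continuous scalar battery state, with dynamics, constraints and fuel rate that depend on the current time, level and controls. These two bounds therefore also hold for nonlinear fuel maps and for SOC-dependent voltage and resistance.

### B. Analysis with SOC limits not active

This case follows from standard Lagrangian duality. A *free plan* is a plan in which the limits on $e$ are ignored. For $m_p>0$, let

$$\varphi(\mu)=\min_{\text{free plans}}(F+\mu\delta).$$

The minimum exists by Lemma 1.

**Proposition 1.** *Let $m_p>0$, and suppose that $\delta$ takes both signs among free plans. Then $\varphi$ has a maximizer $\mu^*$, and $F+\mu^*\delta$ has minimizers $A,B$ with $\delta(A)\ge0\ge\delta(B)$. If $|e(t)-e(0)|\le E/4$ along both, then $J_\infty=\varphi(\mu^*)$. Starting from $E/2$, this value is attained by using $A$ when a mission begins with $e\ge E/2$, and $B$ otherwise.*

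*Proof.* The function $\varphi$ is finite and concave, and tends to $-\infty$ in both directions. Hence $\mu^*$ exists. If $A_\mu$ is a minimizer for $\mu<\mu^*$, then

$$\varphi(\mu^*)\le\varphi(\mu)+(\mu^*-\mu)\delta(A_\mu),$$

so $\delta(A_\mu)\ge0$. Letting $\mu\uparrow\mu^*$ and applying Lemma 1 gives $A$. Letting $\mu\downarrow\mu^*$ gives $B$.

Under the stated rule every mission begins in $[E/4,3E/4]$, so the limits are respected. The first $n$ missions use $n\varphi(\mu^*)+O(1)$, and Theorem 1 gives $J_\infty\le\varphi(\mu^*)$. Summing $F+\mu^*\delta\ge\varphi(\mu^*)$ over any cycle gives the reverse inequality. ∎

In this regime CS operation is optimal exactly when a CS plan minimizes $F+\mu^*\delta$. If $\delta(A)>0>\delta(B)$, the rule moves the initial level by a rotation of a circle of length $\delta(A)-\delta(B)$.

### C. Analysis with SOC limits active

It will now be shown that no comparably simple description holds in general.

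A *translation graph* has vertices $0,\dots,M-1$ and is specified by $R$ rules $(l_j,u_j,c_j,\omega_j)$, with all integers written in binary. Rule $j$ provides an edge $x\to x+c_j$ of weight $\omega_j\in\{0,1\}$ for every integer $x\in[l_j,u_j]$. Both this interval and its translate must lie in $[0,M-1]$. Let $\Omega_n$ be the least weight of a closed walk of length $n$, and let $\omega^*=\inf_n\Omega_n/n$.

**Theorem 2.** *Consider the reference vehicle. From any translation graph that has a closed walk, one can compute in polynomial time a mission and rational numbers $L$ and $\varepsilon>0$ such that*

$$J_\infty=L+\varepsilon\omega^*, \tag{9}$$

$$J_n=nL+\varepsilon\Omega_n\qquad\text{whenever } n\le M,\ \Omega_n<\infty. \tag{10}$$

*The mission has at most $15R+6$ constant segments, with rational durations and loads in $\{h(-10),h(10),h(23),h(30)\}$.*

The proof has five parts. The first two construct the mission. The other three show that the continuous controls cannot profit by departing from the intended behavior.

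#### 1) A program that traverses one edge

A *step* replaces a number $x$ by either $x'=x+b$ or $x'=x+b+d$, and then tests that $x'\in[x_-,x_+]$. Put $W=2M$. In the following program, the three middle steps are executed for each of $j=1,\dots,R$ in turn.

| Step | Amount added | Test |
|---|---|---|
| first | $0$ | $[0,M-1]$ |
| $j.1$ | $0$ or $W$ | $[0,W+u_j]$ |
| $j.2$ | $-2W$ or $0$ | $[l_j-W,W-1]$ |
| $j.3$ | $0$ or $W+M+c_j$ | $[0,W-1]$ |
| last | $-M$ | $[0,M-1]$ |

The first and last steps have $d=0$. All others have $W\le d\le2W$.

Suppose that an integer $x\in[0,W-1]$ enters step $j.1$.

- If $0$ is added, the next two tests force $0$ to be added twice more. All three tests pass, and $x$ is unchanged.
- If $W$ is added, the first test requires $x\le u_j$. The second forces the addition of $-2W$ and requires $x\ge l_j$. The third forces the nonzero addition. The result is $x+c_j+M\in[M,W-1]$, and rule $j$ is said to *fire*.

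Once a rule has fired, the value exceeds every $u_j$, so no other rule can fire. The last test requires that some rule has fired. Successful executions from integers therefore correspond exactly to edges of the graph.

#### 2) The load profile

Write the load as $P=h(\zeta)$, so that $z=\zeta$ when the engine is off. Define

$$g(\zeta)=\alpha(\zeta-h(\zeta))-q_{f0}.$$

Substitution of Table I gives $g(23)\approx0.002728$, $g(30)\approx0.06725$, and

$$g(\pm10)<-0.081,\qquad 0<\frac{30}{g(30)}<447,\qquad 8400<\frac{23}{g(23)}<8500. \tag{11}$$

Set

$$\kappa=\frac{100}{W},\qquad C=60000R,\qquad \rho=\frac{\kappa}{2C},\qquad \varepsilon=\frac{\rho}{M},$$

so that $\varepsilon\le\rho<0.001$. Between steps, the number $x$ is represented by the level $e=810+\kappa x$. Each step is realized by a *pulse*, omitted if $d=0$, followed by a *separator*.

A pulse has $\zeta=23$ for a time $t_1$ and then $\zeta=30$ for a time $t_2$, where

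$$23t_1+30t_2=\kappa d,\qquad g(23)t_1+g(30)t_2=a. \tag{12}$$

Here $a=m_p-\varepsilon\omega_j$ in step $j.1$, and $a=m_p$ otherwise. Since $100\le\kappa d\le200$ and $0.09\le a\le0.096$, the ratio $\kappa d/a$ lies between 447 and 8400. By (11), the solution of (12) is positive and rational.

A separator has three segments, with $\zeta=-10,\ 10,\ -10$. Their durations are one tenth of

$$810+\kappa(b+d-x_+),\qquad 1620-\kappa(x_+-x_-),\qquad 810+\kappa x_-,$$

respectively. In every step $|b+d-x_+|\le W$, $x_+-x_-\le2W$ and $x_-\ge-W$. All three durations are therefore positive, and their sum is at least 284 s. The mission has at most $15R+6$ segments and is computable in polynomial time.

A *nominal schedule* keeps the engine off in all separators. In each pulse it keeps the engine either off throughout, which selects $x'=x+b$, or on throughout with $z=0$, which selects $x'=x+b+d$. Starting from $810+\kappa x$, with $x$ any real number, the level passes monotonically between the successive values

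$$810+\kappa(x'-b-d),\quad E+\kappa(x'-x_+),\quad \kappa(x'-x_-),\quad 810+\kappa x'. \tag{13}$$

The limits on $e$ at the two middle values enforce the test of the step. Conversely, if all tests pass, then $-W\le x,x'\le2W$ in every step and all values in (13) lie in $[0,E]$. Every walk in the graph is thus realized by an operation.

#### 3) An identity for the excess fuel

Let $L=\alpha\int_0^T\zeta\,dt$, and define the *excess* of a plan by $X=F+\alpha\delta-L$. The total excess of an $n$-cycle equals its fuel minus $nL$. By (4),

$$X=m_pN+\int_0^Ts\big[\alpha(z-h(z))-g(\zeta)\big]dt.$$

Write $a_i$ for the value of $a$ in pulse $i$. A nominal schedule has excess $\sum(m_p-a_i)$, summed over the pulses in which the engine runs. For a successful execution that fires rule $j$, this equals $\varepsilon\omega_j$.

Define a continuous function $w:[0,T]\to[0,m_p]$ as follows. On pulse $i$ it rises from $0$ to $a_i$ with $\dot w=g(\zeta)$. On the following separator it falls linearly to $0$. Elsewhere it vanishes. If the engine runs on the intervals $[t_k,t_k']$, adding and subtracting $\int s\dot w\,dt$ gives

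$$X=\sum_kw(t_k)+\sum_k\big(m_p-w(t_k')\big)+\int_0^T s\,(\dot w-g(\zeta))\,dt+\alpha\int_0^T s\,(z-h(z))\,dt. \tag{14}$$

Every term is nonnegative. Indeed, $\dot w-g(\zeta)$ vanishes on pulses and is at least $0.081-0.096/284>0.08$ on separators, while

$$\alpha(z-h(z))\ge\alpha(1-\eta)|z|\ge|z|/424. \tag{15}$$

#### 4) Rounding an arbitrary plan

**Lemma 3.** *If a plan has excess $X<0.04$, there is a nominal schedule $(s_0,z_0)$ with excess $X_0\le X$ such that*

$$\int_0^T|z-z_0|\,dt\le C(X-X_0).$$

*Proof.* By (14), starts occur only where $w\le X$, and stops only where $w\ge m_p-X$. The engine also runs for less than one second in all separators together. Hence $s$ is constant on the nonempty part of pulse $i$ where $X<w<a_i-X$. Let $s_0$ take this value on pulse $i$.

If $s_0=1$ on pulse $i$, the corresponding run of the plan ends in that pulse or in its separator, where $w\le a_i$. Subtracting $m_p-a_i$ from its stop term in (14) leaves $a_i-w(t_k')\ge0$. Distinct pulses give distinct stops. Therefore $Y=X-X_0$ is again a sum of nonnegative terms, each of which is at most $Y$.

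It follows that in pulse $i$ every start has $w\le Y$ and every stop has $w\ge a_i-Y$. Thus $s=s_0$ wherever $Y<w<a_i-Y$ in that pulse. On the rest of the pulse $\int g(\zeta)\,dt\le2Y$, so $\int\zeta\,dt\le17000Y$ by (11). On the separators, $\int s|\zeta|\,dt\le10Y/0.08=125Y$. By (15), $\int s|z|\,dt\le424Y$. Finally,

$$|z-z_0|\le s|z|+|s-s_0|\,|\zeta|.$$

There are $3R$ pulses, so the integral is at most $(549+51000R)Y\le CY$. ∎

Call $Y=X-X_0$ the *defect* of the plan. For a plan with $X\ge0.04$, set $X_0=0$ and $Y=X$.

Suppose that some consecutive plans have total defect below $\rho$. Lemma 3 applies to each of them. Run their nominal schedules in sequence from the actual initial level $810+\kappa x$. The nominal and actual trajectories differ by less than $C\rho=\kappa/2$ at all times. The actual trajectory respects (1), so by (13) every test is violated by less than $1/2$, if at all.

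Now replace $x$ by a nearest integer. Every violation is then less than one. All increments and test bounds are integers, so every test passes. This proves the following statement.

(∗) *If $k$ consecutive plans have total defect below $\rho$, their nominal schedules describe a walk of length $k$ and weight $\sum X_0/\varepsilon$.*

If these plans form a cycle, the walk is closed, because its displacement is an integer of modulus less than $1/2$.

#### 5) Proof of Theorem 2

Realizing closed walks gives the upper bounds in (9) and (10).

For the lower bound in (10), take an $n$-cycle with $n\le M$. If its total defect is at least $\rho$, its excess is at least $\varepsilon M\ge\varepsilon\Omega_n$. Otherwise (∗) gives a closed walk, and its excess is again at least $\varepsilon\Omega_n$.

For (9), note that a walk of length $k$ decomposes into closed walks and a path with at most $M-1$ edges. Its weight is therefore at least $\omega^*(k-M+1)$.

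Divide any finite operation into groups, ending each group at the first plan that brings its total defect to $\rho$ or more. In a completed group of $k$ plans, (∗) applies to the first $k-1$. Since $\omega^*\le1$, the excess of the group is at least

$$\varepsilon\omega^*(k-M)+\rho\ge\varepsilon\omega^*k.$$

A final incomplete group of $k$ plans has excess at least $\varepsilon\omega^*(k-M)$. Hence every operation of $n$ plans has excess at least $\varepsilon\omega^*(n-M)$. Applying this to many repetitions of an arbitrary cycle gives $J_\infty\ge L+\varepsilon\omega^*$. ∎

### D. Complexity of deciding CS optimality

A *bounded one-counter automaton* has finitely many locations and a counter $c\in\{0,\dots,B\}$. A transition $(\ell,p,g_1,g_2,\ell')$ leads from $(\ell,c)$ to $(\ell',c+p)$ if $g_1\le c\le g_2$ and $0\le c+p\le B$. With numbers in binary, it is PSPACE-complete to decide whether a given target configuration is reachable from the initial one [12, Cor. 10].

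**Theorem 3.** *For the reference vehicle, it is PSPACE-hard to decide whether $J_1=J_\infty$. This holds for piecewise constant missions with the four loads of Theorem 2 and rational durations in binary, even if an optimal CS plan starting at SOC 0.65 is supplied.*

*Proof.* Assume that the target differs from the initial configuration. Number the locations from zero and encode $(\ell,c)$ as $\ell(B+1)+c$. Each transition then translates an interval of integers. Give these rules weight one, omitting empty ones. Add the identity rule on all vertices, also with weight one. Finally, add one edge of weight zero from the target to the initial configuration.

The edge of weight zero is not a loop, so $\Omega_1=1$ and $J_1=L+\varepsilon$. The identity edge at $x=0$ gives an optimal CS plan at $e=810$. By (9), $J_\infty<J_1$ exactly when $\omega^*<1$. This happens exactly when the edge of weight zero lies on a closed walk, that is, when the target is reachable. Since PSPACE is closed under complement, the claim follows. ∎

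**Corollary 1.** *The following hold for the reference vehicle and every $n\ge2$.*

*a) Some mission with at most 51 segments has $J_k=kJ_1$ for all $k<n$, but $J_n<nJ_1$.*

*b) For every cyclic permutation of $n$ symbols, there is a mission whose optimal cycles all visit $n$ equally spaced initial levels in the order of that permutation. Here a cycle is optimal if its mean fuel is $J_\infty$, and such a cycle exists.*

*Proof.* Take $M=n$. For a), use the identity rule and the rule $x\to x+1$ on $[0,n-2]$, both of weight one, and the edge $n-1\to0$ of weight zero. Then $\Omega_k=k$ for $k<n$ and $\Omega_n=n-1$, and (10) applies.

For b), use one rule of weight zero for each edge of the permutation. Then $J_\infty=L$, and the permutation realizes this value. Every optimal cycle has zero excess, hence zero defect. By Lemma 3 and (∗), it has $z=z_0$ and follows a closed walk. Since $l_j=u_j$, the tests fix its levels exactly. ∎

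Part a) shows that examining any fixed number of consecutive trips cannot certify CS optimality. Part b) shows that the rotation structure of Section III-B is lost entirely.

## IV. Numerical Examples

The examples use the reference vehicle and require no simulation.

### A. Sharpness of the one-start bound

Fix $n$ and any $m_p\ge0$. Let $T=300$ and $P\equiv h(\zeta)$ with $\zeta=1/n$. Define

$$\mu=\min_{z_{\min}\le z<\zeta}\frac{q_{f0}+\alpha(P-h(z))}{\zeta-z},$$

and let $z^*$ be a minimizer. The choice $z=-10$ gives $\mu<0.081$. Hence $\zeta-z^*\ge q_{f0}/\mu>1=n\zeta$.

In both engine states the fuel rate is at least $\mu(\zeta-z)$. A $k$-cycle has $\int z\,dt=0$ and needs at least one start, so $J_k\ge m_p+\mu\zeta kT$.

For $k\le n$ equality holds. Begin at $e=0$, run the engine with $z=z^*$ for the time $\zeta kT/(\zeta-z^*)<T$, and leave it off for the rest of the $k$ missions. The level rises by less than 300 kJ and then returns to zero. Therefore

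$$J_n=nJ_1-(n-1)m_p,\qquad J_k-kJ_\infty\ge(1-k/n)m_p\quad(k\le n).$$

The lower bound in (6) is attained. Letting $n\to\infty$ shows that the term $m_p$ in (7) is best possible for every cycle length.

### B. A mission with no optimal periodic operation

Take one pulse (12) with $\kappa d=100$ and $a=m_p$, followed by $\zeta=-10$ for $5\sqrt2$ s. Let $w$ fall linearly to zero on this last segment. Identity (14) still holds, and $\dot w-g(\zeta)>0$ on that segment.

Thus $X\ge0$, with equality only for the two nominal schedules. Their net discharges are $100-50\sqrt2$ and $-50\sqrt2$. Neither moves the level by more than 100 kJ, so Proposition 1 applies with $\mu^*=\alpha$ and gives $J_\infty=L$.

An optimal $n$-cycle would use only these two schedules, which requires $50\sqrt2\,n$ to be a multiple of 100. No cycle is therefore optimal, whereas the aperiodic threshold rule is.

### C. Fuel economy evaluation by the EFC

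For $\delta\ge0$, the EFC of [1], [3] is $F+\sigma_d\delta$. The factor $\sigma_d$ is the magnitude of the slope of a line fitted to the pairs $(\delta,F)$ from runs with a constant ratio $P_{PS}/P\ge1$ that respect the SOC limits.

Let $T=300$, $e(0)=810$ and $P\equiv h(2)>1.91$, with any $m_p\ge0$. Each identification run has a constant $z\in[-2.7,0]$. Every chord between two such runs has a slope of magnitude at most

$$\alpha(1+5.4r)/\eta<0.0623.$$

A least-squares slope is a weighted mean of chord slopes, so $\sigma_d<0.0623$. The all-electric plan is feasible, with $F=0$ and $\delta=600$. Its EFC is below 37.4 g.

For any plan, now add $0.07z$ to the fuel rate. With the engine off, the sum is $0.14$. With the engine on, the sum increases with $z$, because $\alpha h'(z)<0.066$. Since $z_{\min}>-13.96$, it is at least

$$0.12+0.059(1.91+15)-0.07(13.96)>0.14.$$

Every CS plan has $\int z\,dt=0$ and therefore uses at least 42 g.

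Hence CS operation is not necessary for minimizing the EFC, contrary to [1, Sec. III-D]. The argument there treats the engine schedule as independent of the energy discharged, whereas here it is the discharge that allows the engine to stay off. The same estimate gives $J_\infty\ge42$ g, so the saving of more than 10% reported by the EFC cannot be realized in repeated driving.

## V. Conclusions

For a known, repeated mission and a freely chosen charge level, CS operation is optimal to within one engine start per trip, and this constant is sharp. For the reference vehicle the bound is 0.096 g, which is less than 0.2% of each DP fuel value tabulated in [1]. This supports the CS condition without appeal to the EFC.

Exact optimality is much harder to determine. It always holds for a lossless SSS, but deciding it is PSPACE-hard for the reference vehicle with its start penalty. The savings in the hard instances are very small, so this result does not rule out efficient approximation. Membership of the problem in PSPACE is not claimed. Whether a bound of the form (7) holds with a second storage device remains open, since trajectories with two storage states need not cross.
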